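# The Parameterized Complexity of Learning First-Order Logic at Fixed Quantifier Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning framework of Grohe and Turán, a hypothesis is a first-order formula of quantifier rank $q$ together with $\ell$ vertices of a background graph, its parameters. Learning is known to be AW[\*]-hard, because it subsumes the evaluation of formulas of unbounded rank. We ask how hard learning is when $q$ is a constant, so that evaluation is easy and only the search for the parameters remains.

Each quantifier turns out to cost one level of the W\*-hierarchy. Deciding whether a consistent hypothesis exists is W\*[$q+2$]-complete, and for prenex formulas it is W[$q+2$]-complete. Even finding a hypothesis with error below $1/2-\delta$ on realisable data is W\*[$q+1$]-hard. This remains true if the learner may use any computable number $L(\ell)$ of parameters and quantifier rank $o(\ell)$. Finally, at every fixed rank $q\ge1$, proper agnostic learning reduces to learning with these extra resources.

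## 1 Introduction

We consider the problem of finding a first-order query that explains a list of labelled examples. In the framework of Grohe and Turán [19, 18], the examples are $k$-tuples of vertices of a *background graph* $G$, each labelled $0$ or $1$. A hypothesis consists of a formula $\varphi(\bar x;\bar y)$ of quantifier rank at most $q$ and a tuple $\bar w$ of $\ell$ vertices, the *parameters*. It classifies $\bar v$ as positive if $G\models\varphi(\bar v;\bar w)$. The empirical risk minimisation problem FO-Erm asks for a hypothesis whose training error is within $\varepsilon$ of the optimum. It is the algorithmic core of agnostic PAC learning.

Van Bergerem, Grohe, and Ritzert [4] proved that FO-Erm is AW[\*]-hard. Their reduction from model checking already works for $\ell=0$, so the hardness comes entirely from the unbounded quantifier rank. On classes with tractable model checking, they gave algorithms for constant $\ell$ and for the realisable case with $k=1$. They also introduced a relaxation in which the learner may exceed $\ell$ and $q$, and solved it on nowhere dense classes.

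This leaves the case where the third hyperparameter, $q$, is constant. Then every hypothesis can be evaluated in polynomial time, and the best formula for given parameters can be found by an fpt algorithm. Fixing $q$ thus isolates the part of learning that is not model checking: *how hard is it to find the parameters?*

**Our Contributions.** Let $\text{FO-Fit}_q$ be the problem of deciding whether some hypothesis of rank $q$ with $\ell$ parameters classifies all examples correctly. In $\text{Prenex-Fit}_q$, the formula must also be in prenex form, so it has at most $q$ quantifiers altogether.

**Theorem 1.** *For every $q\ge1$, the problem $\text{FO-Fit}_q$ is* W\*[$q+2$]*-complete and $\text{Prenex-Fit}_q$ is* W[$q+2$]*-complete under fpt many-one reductions. Hardness holds for $k=1$ and uncoloured bipartite graphs.*

The W\*-hierarchy [15] is the variant of the W-hierarchy in which the depth of the circuits may depend on the parameter. It satisfies W[$t$] ⊆ W\*[$t$] ⊆ W[$2t-2$] for $t\ge2$ [13], and equality with W[$t$] is not known for $t\ge3$. By Theorem 1, equality holds exactly if fitting with $t-2$ nested quantifiers reduces to fitting with $t-2$ quantifiers in total.

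Next, we relax the problem. Call a pair of computable functions $L,Q\colon\mathbb N\to\mathbb N$ *moderate* if $L(\ell)\ge\ell$, $Q(\ell)\ge q$, and $Q(\ell)=o(\ell)$. There is no upper bound on $L$. In $(L,Q)\text{-FO-Erm}_q$, the learner competes, up to an additive error $\varepsilon$, with hypotheses of rank $q$ with $\ell$ parameters. It may itself use rank $Q(\ell)$ and $L(\ell)$ parameters.

**Theorem 2.** *Let $q\ge1$, let $(L,Q)$ be moderate, and let $\delta>0$. Given an uncoloured bipartite graph, a list of labelled vertices, and the parameter $\ell$, it is* W\*[$q+1$]*-hard to distinguish the following cases.*

- *(a) Some hypothesis of rank $q$ with $\ell$ parameters has training error $0$.*
- *(b) Every hypothesis of rank $Q(\ell)$ with $L(\ell)$ parameters has training error at least $1/2-\delta$.*

*Moreover, $(L,Q)\text{-FO-Erm}_q$ is* W\*[$q+1$]*-hard under fpt Turing reductions, for every fixed $\varepsilon<1/2$.*

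Our last result shows that the choice of $L$ and $Q$ does not affect the complexity. We write $\text{FO-Erm}_q$ for the proper problem, where $L(\ell)=\ell$ and $Q(\ell)=q$.

**Theorem 3.** *For every $q\ge1$ and every moderate pair $(L,Q)$, the problems $\text{FO-Erm}_q$ and $(L,Q)\text{-FO-Erm}_q$ are equivalent under randomised fpt Turing reductions. Both can be solved by a randomised fpt algorithm with a* W\*[$q+2$] *oracle.*

So exact fitting is classified completely. The approximate problems all have the same complexity, which we locate only between two consecutive levels.

The main obstacle is that a reduction cannot prescribe the formula. The learner may exploit any definable feature of a gadget, and may quantify over the vertices it was supposed to choose as parameters. We prevent this by splitting each intended choice among many vertices, of which only the parity carries information. This turns learning into a feature selection problem on forests, from which we derive all three theorems.

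**Related Work.** Grohe and Ritzert [18] treat all of $k,\ell,q$ as constants and aim at sublinear time. Work after [4] concerns monadic second-order logic [5], counting logics [6], and infinite background structures [3]. We know of no earlier classification by quantifier rank.

Rank $0$ essentially amounts to learning juntas. Exact fitting of juntas is W[2]-complete [2]. Reaching accuracy $1/2+\delta$ with the same number of variables is W[1]-hard [7]. These are the closest predecessors of Theorems 1 and 2. Choosing parameters also resembles individualising vertices for colour refinement, which is W[P]-hard in general and W[2]-hard for a fixed number of rounds [1].

Few natural problems are known to be complete for levels above W[2]. Examples are the detection of inclusion dependencies for W[3] [8] and structural parameterizations of binary CSP for the odd levels [10]. Further complete problems for W[3] and W\*[3] appear in [13]. Theorem 1 covers every level $t\ge3$ of both hierarchies.

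Hardness of approximation within every computable ratio is known for monotone circuit satisfiability [23] and, at the level of W[1], for set cover [20, 22]. Our use of hashing follows Marx [23] and Lin [22]. The masks in Section 6 are modelled on conditional disclosure of secrets [17]. Hiding information from first-order logic in parities goes back to Cai, Fürer, and Immerman [11].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Graphs are finite, simple, and undirected, and they may be vertex-coloured. Their vocabulary is denoted by $\tau$.

**Types.** The type $\mathrm{tp}_q(G,\bar v)$ is the set of formulas of rank at most $q$ satisfied by $\bar v$. Up to equivalence there are finitely many such formulas, and a list of them can be computed. The type $\mathrm{tp}_{q+1}(G,\bar v)$ and the set $\{\mathrm{tp}_q(G,\bar va)\mid a\in V(G)\}$ determine each other. Two tuples have the same $q$-type if and only if Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on them.

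**Parameterized Complexity.** A $\Sigma_{t,u}$-sentence is a prenex sentence with $t$ alternating quantifier blocks, where the first block is existential and all others have length at most $u$. A $\Sigma^*_{t,1}$-sentence has the form $\exists\bar y\,\psi$, where $\psi$ has rank at most $t-1$. Model checking is over finite relational structures and is parameterized by the length of the sentence.

**Fact 4** ([14, 16, 13]). *For all $t\ge2$ and $u\ge1$, model checking is* W[$t$]*-complete for $\Sigma_{t,u}$ and* W\*[$t$]*-complete for $\Sigma^*_{t,1}$, under fpt many-one reductions.*

Randomised algorithms must succeed with probability at least $2/3$. The parameter of an oracle query must be computably bounded in the parameter of the input.

**Extension Properties.** We need a variant of the extension property of Paley graphs [9]. For an odd prime $p$, a quadratic non-residue $c$, and $i,y\in\mathbb F_p$, let $M(c,i;y)$ be $1$ if $(i-y)^2-c$ is a square and $0$ otherwise.

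**Lemma 5.** *Let $r\ge1$ and $p\ge16r^24^r$. Let $j\le r$ and $\beta_1,\dots,\beta_j\in\{0,1\}$.*

1. *For every non-residue $c$ and distinct $y_1,\dots,y_j$, more than $r$ elements $i$ satisfy $M(c,i;y_a)=\beta_a$ for all $a\in[j]$.*
2. *For distinct pairs $(c_1,i_1),\dots,(c_j,i_j)$ with non-residues $c_a$, more than $r$ elements $y$ satisfy $M(c_a,i_a;y)=\beta_a$ for all $a\in[j]$.*

*Proof.* In both cases, we prescribe values $\sigma_a\in\{\pm1\}$ of the quadratic character $\chi$ at distinct monic irreducible quadratic polynomials $f_1,\dots,f_j$ in the unknown. The number of solutions is
$$2^{-j}\sum_{x\in\mathbb F_p}\prod_{a\in[j]}\bigl(1+\sigma_a\chi(f_a(x))\bigr).$$
Every non-empty product $f$ of distinct $f_a$ is squarefree of degree at most $2r$. Weil's bound [21, Theorem 5.41] gives $|\sum_x\chi(f(x))|\le(2r-1)\sqrt p$. Expanding the product, we find at least $2^{-r}p-2r\sqrt p\ge2r\sqrt p>r$ solutions. ∎

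## 3 Learning Problems

Let $\mathcal H_{k,\ell,q}(G)$ be the set of hypotheses on $V(G)^k$ with at most $\ell$ parameters and rank at most $q$. A *training sequence* $\Lambda$ is a list of pairs $(\bar v,\lambda)\in V(G)^k\times\{0,1\}$. The *training error* $\mathrm{err}_\Lambda(h)$ is the fraction of these pairs with $h(\bar v)\ne\lambda$. In the following problems, $q$ is a constant.

> $\text{FO-Fit}_q$
>
> **Input** A graph $G$, numbers $k,\ell$, and a training sequence $\Lambda$.
>
> **Parameter** $k+\ell+|\tau|$
>
> **Problem** Decide whether some $h\in\mathcal H_{k,\ell,q}(G)$ has $\mathrm{err}_\Lambda(h)=0$.

$\text{Prenex-Fit}_q$ is the same problem for prenex formulas.

> $(L,Q)\text{-FO-Erm}_q$
>
> **Input** A graph $G$, numbers $k,\ell$, a training sequence $\Lambda$, and $\varepsilon>0$.
>
> **Parameter** $k+\ell+|\tau|+1/\varepsilon$
>
> **Problem** Return a formula and parameters defining some $h\in\mathcal H_{k,L(\ell),Q(\ell)}(G)$ with $\mathrm{err}_\Lambda(h)\le\mathrm{err}_\Lambda(h')+\varepsilon$ for all $h'\in\mathcal H_{k,\ell,q}(G)$.

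As in [4], the functions $L$ and $Q$ do not depend on $\varepsilon$ or $\tau$. In [4] they may depend on $k$. This makes no difference here, because our reductions only produce instances with $k=1$.

**Proposition 6.** *$\text{FO-Fit}_q$ is in* W\*[$q+2$]*, and $\text{Prenex-Fit}_q$ is in* W[$q+2$]*. Furthermore, $\text{FO-Erm}_q$ has a randomised fpt algorithm with a* W\*[$q+2$] *oracle.*

The two extra levels are the existential choice of the parameters and the universal choice of an example. The proof is in the appendix.

## 4 From Forests to Graphs

Let $U$ be a finite set of *features*. A *$q$-forest over $U$* is a non-empty rooted forest in which every leaf $z$ has depth $q$ and carries a set $S(z)\subseteq U$. Leaves may also be coloured, which we only use in Section 7.

For $\bar u\in U^b$, we define the *$\bar u$-value* of a node as follows.

- The value of a leaf $z$ is $\{j\in[b]\mid u_j\in S(z)\}$, together with the colours of $z$.
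- The value of an inner node is the set of values of its children.

For $W\subseteq U$, the *$W$-value* is the $\bar u$-value for an enumeration $\bar u$ of $W$. Two nodes of the same depth are *$W$-equivalent* if their $W$-values agree. A set $A$ of root values is *alternating* if there is a set $P$ of leaf values such that
$$s\in A\iff\exists s_1\in s\ \forall s_2\in s_1\ \exists s_3\in s_2\cdots\colon s_q\in P.$$

In a *labelled* forest $F$, every root has a label from $\{0,1\}$. We let $\mathrm{err}_F(W)$ be the least fraction of roots misclassified by a function of the $W$-value.

The next lemma says that, on a suitable graph, a first-order learner can select features and do essentially nothing else. Fix $q\ge1$ and a moderate pair $(L,Q)$. For $b\ge1$, let $d$ be the least positive integer with
$$d>(b+1)\,Q(bd),$$
and put $\ell(b):=bd$. Since $Q$ is computable and sublinear, $d$ exists and can be computed from $b$. Once $\ell=\ell(b)$ is fixed, we abbreviate $L(\ell)$ and $Q(\ell)$ by $L$ and $Q$.

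**Lemma 7.** *Given a labelled $q$-forest $F$ over $U$, a number $b\ge1$, and $0<\delta<1$, an fpt algorithm with parameter $b+1/\delta$ computes a bipartite graph $G$ and a training sequence $\Lambda$ of vertices. The graph uses only the colours of $F$, and the following holds for $\ell=\ell(b)$.*

1. *For every $\bar u\in U^b$ and every set $A$ of root values, some $h\in\mathcal H_{1,\ell,q}(G)$ has the same error on $\Lambda$ as the rule "the $\bar u$-value is in $A$" has on $F$. If $A$ is alternating, the formula can be chosen prenex.*
2. *From every tuple $\bar w$ of at most $L$ vertices, we can compute in polynomial time a set $W\subseteq U$ with $|W|\le L$ such that every hypothesis $h$ of rank at most $Q$ with parameters $\bar w$ satisfies*
$$\mathrm{err}_\Lambda(h)\ge(1-\delta)\,\mathrm{err}_F(W).$$
*If $|\bar w|\le\ell$, then $|W|\le b$.*

*Proof.* Let $R:=\lceil(L+Q+2)/\delta\rceil$ and $r:=d(dL+L+Q)$. Form a forest $\widehat F$ by replacing every tree of $F$, and recursively every subtree below a node, by $R$ copies. Then $|\widehat F|\le R^{q+1}|F|$. Let $p$ be the least prime with
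$$p\ge\max\{16r^24^r,\ 2|\widehat F|+1,\ d|U|\}.$$
Assign distinct non-residues $c_z\in\mathbb F_p$ to the leaves $z$ of $\widehat F$. We build $G$ from $\widehat F$ in three steps.

1. Replace each leaf $z$ by $p$ sibling leaves $(z,i)$, for $i\in\mathbb F_p$, with the colours of $z$. The vertices obtained so far are the *tree vertices*.
2. Add the elements of $\mathbb F_p$ and one vertex $y_u$ for each $u\in U$. These are the *keys*. Choose pairwise disjoint sets $Y_u$, each consisting of $y_u$ and $d-1$ elements of $\mathbb F_p$.
3. Join $(z,i)$ to $y\in\mathbb F_p$ if $M(c_z,i;y)=1$. Choose the adjacency between $(z,i)$ and $y_u$ such that
$$(z,i)\text{ has an odd number of neighbours in }Y_u\iff u\in S(z).\tag{1}$$

The graph is bipartite, since keys are adjacent only to leaves. The sequence $\Lambda$ lists every root once, with the label of its original in $F$. Tree vertices inherit their values from $F$. A value that occurs among the children of a vertex occurs there at least $R$ times.

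For Statement 1, take the vertices of $Y_{u_1},\dots,Y_{u_b}$ as parameters. By (1), the $\bar u$-value of a leaf is definable without quantifiers. Let $x_0,\dots,x_i$ be a path descending from a root, with $i<q$. The children of $x_i$ are its neighbours other than $x_{i-1}$, or all its neighbours if $i=0$. By downward induction on $i$, "$x_i$ has value $s$" is expressible with rank $q-i$: we say that every element of $s$ is the value of a child and that no child has another value. A disjunction over $A$ gives $h$. If $A$ is alternating, we instead translate its definition directly and move the $q$ relativised quantifiers to the front.

For Statement 2, let
$$W:=\{u\in U\mid\text{at least }d-Q\text{ vertices of }Y_u\text{ occur in }\bar w\}.$$
Then $|W|\le|\bar w|/(d-Q)$. This is at most $L$. If $|\bar w|\le bd$, it is less than $b+1$ by the choice of $d$. Call a root *free* if its tree contains no entry of $\bar w$.

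**Claim 8.** *If $x$ and $x'$ are free, $W$-equivalent roots, then $\mathrm{tp}_Q(G,x\bar w)=\mathrm{tp}_Q(G,x'\bar w)$.*

*Proof.* Call a partial isomorphism $\pi$ of $G$ *good* if

- it maps keys to keys, and tree vertices to $W$-equivalent tree vertices of the same depth;
- its domain and its range are closed under taking parents;
- it fixes $\bar w$ and every vertex of $Y_u$, for all $u\in W$.

The inverse of a good map is good. Duplicator starts with the map that sends $x$ to $x'$ and fixes the entries of $\bar w$, their ancestors, and the sets $Y_u$ for $u\in W$. This map is good, because $x$ and $x'$ are free and are not leaves.

In each round, she extends her map to a good map covering Spoiler's vertex. She adds at most one key and at most one tree vertex of each depth. Throughout the $Q$ rounds, both the domain and the range therefore satisfy the following bounds.

- They contain at most $L+Q+1<R$ tree vertices of each depth, and at most $L+Q\le r$ leaves.
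- They contain at most $dL+L+Q=r/d$ keys.
- For $u\notin W$, they contain at most $(d-Q-1)+Q<d$ vertices of $Y_u$.

By symmetry, it suffices to show how to add a new vertex to the domain.

Suppose that this vertex is a key. Its image needs a prescribed adjacency to the leaves in the range. By Lemma 5(2), more than $r$ keys have this adjacency, and we choose one outside the range.

Suppose that it is a tree vertex. We add its missing ancestors from the top down, so we may assume that the new vertex $v$ is a root or has its parent $a$ in the domain. No child of $v$ is in the domain. Likewise, a vertex outside the range has no child in the range. If $v$ is a root, we map it to an unused copy of the same root of $F$. If $v$ is any other inner vertex, then $\pi(a)$ has at least $R$ children that are $W$-equivalent to $v$, and we take an unused one.

Finally, let $v$ be a leaf. In $\widehat F$, the vertex $\pi(a)$ has a child $z$ that is $W$-equivalent to $v$. We need an unused vertex $(z,i)$ with a prescribed adjacency to the set $X$ of keys in the range. We first extend this prescription to every set $Y_u$ that meets $X$, so that it has the parity demanded by (1) for $z$.

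- If $u\in W$, the parity is already correct. Indeed, $\pi$ fixes $Y_u$ pointwise, and $v$ and $z$ agree on the feature $u$.
- If $u\notin W$, some vertex of $Y_u$ lies outside $X$, and we use it to correct the parity.

The extended prescription involves at most $d|X|\le r$ keys. By Lemma 5(1), more than $r$ vertices $(z,i)$ meet it on the keys from $\mathbb F_p$. By (1), they also meet it on the keys $y_u$. One of these vertices is unused. ◁

Every root of $F$ has at least $R-L$ free copies. By the claim, $h$ is a function of the $W$-value on the free roots. Counting errors on $R-L$ free copies of each root gives $\mathrm{err}_\Lambda(h)\ge(1-L/R)\,\mathrm{err}_F(W)\ge(1-\delta)\,\mathrm{err}_F(W)$. ∎

## 5 The Complexity of Exact Fitting

Suppose that $U$ is partitioned into non-empty *blocks* $U_1,\dots,U_b$. A *transversal* is a tuple in $U_1\times\dots\times U_b$. Let $\mathrm{Val}_0$ be the power set of $[b]$, and let $\mathrm{Val}_{i+1}$ be the set of non-empty subsets of $\mathrm{Val}_i$. Our reductions start from the following problem.

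> $\text{Forest-Sat}_q$
>
> **Input** Blocks $U_1,\dots,U_b$, an uncoloured $q$-forest $F$ over their union, and a set $A\subseteq\mathrm{Val}_q$.
>
> **Parameter** $b$
>
> **Problem** Decide whether there is a transversal $\bar u$ such that the $\bar u$-value of every root is in $A$.

**Lemma 9.** *For every $q\ge0$, $\text{Forest-Sat}_q$ is* W\*[$q+2$]*-hard. Its restriction to alternating sets $A$ is* W[$q+2$]*-hard.*

The forest is essentially the evaluation tree of a sentence from Fact 4. The details are in the appendix.

For every value $s$, we define a *constant tree* $C(s)$. If $s\in\mathrm{Val}_0$, it is a leaf carrying $\bigcup_{j\in s}U_j$. Otherwise, it is a root with the subtrees $C(s')$ for $s'\in s$. The root of $C(s)$ has value $s$ under every transversal.

*Proof of Theorem 1.* Membership is Proposition 6. For hardness, take an instance of $\text{Forest-Sat}_q$. For $\sigma\subseteq[b]$, let $\langle\sigma\rangle\in\mathrm{Val}_q$ be the value of a path whose leaf has value $\sigma$. We may assume the following.

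> (S) For every $j\in[b]$, there is a $\sigma\subseteq[b]\setminus\{j\}$ such that exactly one of $\langle\sigma\rangle$ and $\langle\sigma\cup\{j\}\rangle$ is in $A$.

To achieve this, add a new last block, now numbered $b$, whose only feature occurs at no leaf. Values involving $b$ never occur in $F$, so we may put them into $A$ as we like. For $\sigma$ containing $b$, we let the membership of $\langle\sigma\rangle$ depend on the parity of $|\sigma|$. We choose the parity so that exactly one of $\langle\emptyset\rangle$ and $\langle\{b\}\rangle$ is in $A$. If $A$ is alternating, we make this change in the underlying set $P$ of leaf values, so that $A$ stays alternating.

Let $F'$ consist of the trees of $F$, all labelled $1$, and the trees $C(s)$ for $s\in\mathrm{Val}_q$, labelled $1$ exactly if $s\in A$. Apply Lemma 7 to $F'$ and $b$, with $L(\ell)=\ell$, $Q(\ell)=q$, and $\delta=1/2$. We output $G$, $\Lambda$, $k=1$, and $\ell=\ell(b)$.

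If $\bar u$ is a solution, then the rule "the $\bar u$-value is in $A$" makes no error on $F'$. Lemma 7(1) gives a consistent hypothesis, which is prenex if $A$ is alternating.

Conversely, suppose that there is a consistent hypothesis, prenex or not. Lemma 7(2) gives a set $W$ with $|W|\le b$ and $\mathrm{err}_{F'}(W)=0$. So $W$-equivalent roots have equal labels. If $W$ missed a block $U_j$, the two constant trees given by (S) would be $W$-equivalent and have different labels. Hence $W$ consists of the entries of a transversal $\bar u$. A root of $F$ with $\bar u$-value $s$ is then $W$-equivalent to the root of $C(s)$. Thus $C(s)$ has label $1$, that is, $s\in A$. So $\bar u$ is a solution. ∎

## 6 The Hardness of Weak Learning

A learner with $L$ parameters can select many features from each block, so the counting argument above no longer applies. We use one additional level of the trees to hide the labels from every small set of features.

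*Proof of Theorem 2.* We reduce from $\text{Forest-Sat}_{q-1}$, which is W\*[$q+1$]-hard. Let $(U_1,\dots,U_b,F,A)$ be an instance, and let $B:=\mathrm{Val}_{q-1}\setminus A$. We may assume that $\delta<1/2$ is rational. Put $\ell:=\ell(2b)$ and $K:=\lceil L^2/\delta\rceil$.

Let $\mathcal G$ be a list of functions $U\to[K]$ such that any two distinct features collide under at most a $1/K$ fraction of them. Such a list can be computed in time polynomial in $|U|+K$ [12].

The new feature set $U'$ consists of $U$ and a *marker* $u^\circ$ for each $u\in U$. For $g\in\mathcal G$ and $\bar c\in[K]^b$, let
$$X_{g,\bar c}:=\bigcup_{j\in[b]}\{u\in U_j\mid g(u)=c_j\}.$$
For a tree $T$ over $U$, let $T[g,\bar c]$ be obtained by replacing every leaf set $S(z)$ by
$$\bigl(S(z)\cap X_{g,\bar c}\bigr)\cup\{u^\circ\mid u\in X_{g,\bar c}\}.$$

A *mask* for $\lambda\in\{0,1\}$ is a map $\rho$ that assigns to every $\bar c\in[K]^b$ a set $\rho(\bar c)\subseteq B$ with $|\rho(\bar c)|\equiv\lambda\pmod2$. For every $g\in\mathcal G$, every $\lambda$, and every mask $\rho$ for $\lambda$, we form a tree $T_{g,\rho}$ with label $\lambda$. For each $\bar c\in[K]^b$, its root has the subtrees

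- $T[g,\bar c]$ for every tree $T$ of $F$, and
- $C(s)[g,\bar c]$ for every $s\in\rho(\bar c)$.

These trees form a labelled $q$-forest $F'$. The number of masks is bounded in terms of $b$, so $F'$ can be computed in fpt time.

**Claim 10.** *If $\bar u$ is a solution, then $W=\{u_1,\dots,u_b,u_1^\circ,\dots,u_b^\circ\}$ satisfies $\mathrm{err}_{F'}(W)=0$.*

*Proof.* Consider the subtrees of $T_{g,\rho}$ that belong to $\bar c=(g(u_1),\dots,g(u_b))$. They are exactly the subtrees whose leaves carry all of $u_1^\circ,\dots,u_b^\circ$, so they can be recognised from their $W$-values. For this $\bar c$, passing from $T$ to $T[g,\bar c]$ does not change the $\bar u$-value. No tree of $F$ has its $\bar u$-value in $B$. Hence the elements of $B$ that occur as $\bar u$-values of these subtrees are precisely those of $\rho(\bar c)$. So the $W$-value of the root determines the parity of $|\rho(\bar c)|$, which is the label. ◁

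**Claim 11.** *If there is no solution, then $\mathrm{err}_{F'}(W)\ge(1-\delta)/2$ for every $W\subseteq U'$ with $|W|\le L$.*

*Proof.* All but an $L^2/K\le\delta$ fraction of the functions in $\mathcal G$ are injective on $W\cap U$. Fix such a function $g$.

For each $\bar c$, the set $W\cap X_{g,\bar c}$ has at most one element in each block. Extend it to a transversal $\bar u$. Since $\bar u$ is not a solution, some tree $T$ of $F$ has a $\bar u$-value $s_{\bar c}\in B$. After the substitution $[g,\bar c]$, the $W$-value of a leaf is a fixed function of its original $\bar u$-value. As $T$ and $C(s_{\bar c})$ have the same $\bar u$-value, the trees $T[g,\bar c]$ and $C(s_{\bar c})[g,\bar c]$ have the same $W$-value.

The first of these trees is a subtree of $T_{g,\rho}$ for every $\rho$. So the $W$-value of $T_{g,\rho}$ does not depend on whether $s_{\bar c}\in\rho(\bar c)$. Define
$$\rho'(\bar c):=\rho(\bar c)\mathbin{\triangle}\{s_{\bar c}\}\qquad\text{for all }\bar c\in[K]^b.$$
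The map $\rho\mapsto\rho'$ is an involution that exchanges the masks for $0$ and for $1$, and the roots of $T_{g,\rho}$ and $T_{g,\rho'}$ are $W$-equivalent. Thus every function of the $W$-value misclassifies exactly half of the trees that belong to $g$. Each $g$ contributes the same number of trees, and the claim follows. ◁

Now apply Lemma 7 to $F'$, $2b$, and $\delta$. By Claim 10, a yes-instance leads to case (a). By Claim 11, a no-instance leads to error at least $(1-\delta)^2/2\ge1/2-\delta$, which is case (b).

For the last assertion, choose $\delta<1/2-\varepsilon$ and call the $(L,Q)\text{-FO-Erm}_q$ oracle on this instance. We need not evaluate the formula it returns. From its parameters we compute the set $W$ of Lemma 7(2), and then $\mathrm{err}_{F'}(W)$. For a yes-instance, this is at most $\varepsilon/(1-\delta)<(1-\delta)/2$. For a no-instance, it is at least $(1-\delta)/2$. ∎

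**Remark 12.** In [4], extra parameters are handled by taking disjoint copies of two examples. We do not rely on that argument. On such an input, the formula "$x$ has the same type as $y$", with a positive example for $y$, is always a valid answer. The step of [4] that then makes the formula local depends on the truth values of sentences in the graph, and we do not see how to perform it in fpt time. The AW[\*]-hardness of the proper problem is unaffected.

## 7 Proper Learning from Relaxed Learning

For a random object $X$ with a random label $\lambda$, define the *advantage* of a function $f$ by
$$\mathrm{adv}(f):=\sum_s\Bigl|\mathbb E\bigl[(-1)^\lambda\,\mathbf 1_{f(X)=s}\bigr]\Bigr|.$$
The best classifier that depends only on $f(X)$ has error $(1-\mathrm{adv}(f))/2$. Three properties follow directly from the definition.

- Refining $f$ does not decrease its advantage.
- If $f(X)$ determines a random variable $Z$, then the advantage is the expectation of the advantage conditioned on $Z$.
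- For independent copies $(X_i,\lambda_i)$, $i\in[t]$, the tuple $(f(X_1),\dots,f(X_t))$ has advantage $\mathrm{adv}(f)^t$ for the label $\lambda_1\oplus\dots\oplus\lambda_t$.

The last property is the information-theoretic XOR lemma. We use it to make mediocre parameter tuples nearly worthless. We then reveal each tuple only rarely, so that the learner gains little by combining several of them.

*Proof of Theorem 3.* A solution to $\text{FO-Erm}_q$ also solves the relaxed problem, and the upper bound is Proposition 6. It remains to solve an instance $(G_0,k,\ell_0,\Lambda_0,\varepsilon)$ of $\text{FO-Erm}_q$ with an oracle for $(L,Q)\text{-FO-Erm}_q$. We may assume $\varepsilon<1$.

Let $V:=V(G_0)$. For $\bar w\in V^{\ell_0}$, let $\gamma(\bar w)$ be the advantage of $\bar v\mapsto\mathrm{tp}_q(G_0,\bar v\bar w)$ on a uniformly random example from $\Lambda_0$. Let $\gamma^*$ be the maximum of $\gamma$. The best formula for $\bar w$ has error $(1-\gamma(\bar w))/2$. Since $q$ is constant, we can find it in fpt time by trying all formulas. It therefore suffices to compute a bounded list of tuples that contains a *good* tuple, meaning one with $\gamma(\bar w)\ge\gamma^*-\varepsilon$. We always put one arbitrary tuple on the list. In the analysis, we may thus assume $\ell_0\ge1$ and $\gamma^*>\varepsilon$.

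**The features.** For every $(j,w)\in[\ell_0]\times V$, we introduce a *bundle* of features. It consists of $(j,w,\mathrm{on})$, $(j,w,\mathrm{bit})$, and a feature $(j,w,\alpha)$ for every atom $\alpha$ of the form $E(y_j,z)$ or $y_j=z$ with $z\in\{x_1,\dots,x_k,z_1,\dots,z_q\}$.

Put $b:=\ell_0(2k+2q+2)$ and $\ell:=\ell(b)$, which fixes $L$. Choose first $t\ge1$ and then $K$ such that
$$L^{\ell_0}(1-\varepsilon)^t\le\tfrac14\qquad\text{and}\qquad K\ge4L^{\ell_0+1}\varepsilon^{-t}.$$

**A random tree.** Independently, draw examples $(\bar v_1,\lambda_1),\dots,(\bar v_t,\lambda_t)$ from $\Lambda_0$, draw uniform bits $\rho_1,\dots,\rho_{\ell_0}$, and declare each bundle *active* with probability $1/K$.

For $e\in[q]$, the nodes of depth $e$ are the tuples $(i,a_1,\dots,a_e)\in[t]\times V^e$, ordered by extension below a common root. The colour of a leaf $(i,\bar a)$ encodes $i$ and $\mathrm{tp}_0(G_0,\bar v_i\bar a)$. From each active bundle $(j,w)$, this leaf carries

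- the feature $(j,w,\mathrm{on})$,
- the feature $(j,w,\mathrm{bit})$ if $\rho_j=1$, and
- the features $(j,w,\alpha)$ for which $\alpha$ is true under $\bar x=\bar v_i$, $\bar z=\bar a$, and $y_j=w$.

It carries nothing from inactive bundles. The label of the tree is $\lambda_1\oplus\dots\oplus\lambda_t\oplus\rho_1\oplus\dots\oplus\rho_{\ell_0}$.

Write $\mathrm{adv}(W)$ for the advantage of the $W$-value of this tree, and let $\Gamma:=K^{-\ell_0}(\gamma^*)^t$. Call $\bar w$ a *candidate* of $W$ if $W$ meets the bundle $(j,w_j)$ for every $j$.

**Claim 13.** *Some set $W^*$ of $b$ features has $\mathrm{adv}(W^*)\ge\Gamma$. If $|W|\le L$ and $W$ has no good candidate, then $\mathrm{adv}(W)\le\Gamma/2$.*

*Proof.* First let $W$ be any union of bundles. The $W$-value reveals which of them are active, and we condition on this information. There are three cases.

1. For some $j$, no bundle $(j,w)$ in $W$ is active. Then $\rho_j$ does not influence the value, and the conditional advantage is $0$.
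2. For every $j$, exactly one bundle $(j,w_j)$ in $W$ is active. Atoms that mention only $\bar y$ are constant for fixed $\bar w$. So the value of a leaf $(i,\bar a)$ carries exactly the information $i$, $\bar\rho$, and $\mathrm{tp}_0(G_0,\bar v_i\bar w\bar a)$. Hence the value of the root carries exactly the information $\bar\rho$ and $(\mathrm{tp}_q(G_0,\bar v_i\bar w))_{i\in[t]}$. The conditional advantage is $\gamma(\bar w)^t$.
3. Otherwise, more than $\ell_0$ bundles in $W$ are active. We bound the conditional advantage by $1$.

The union $W^*$ of the $\ell_0$ bundles of an optimal tuple therefore has advantage $\Gamma$.

For the second statement, enlarge $W$ to the union of the at most $L$ bundles that it meets. It has at most $L^{\ell_0}$ candidates. Each of them occurs in case 2 with probability at most $K^{-\ell_0}$ and satisfies $\gamma(\bar w)<\gamma^*-\varepsilon\le(1-\varepsilon)\gamma^*$. Case 3 has probability at most $(L/K)^{\ell_0+1}$. Since $\Gamma\ge K^{-\ell_0}\varepsilon^t$, we obtain
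$$\mathrm{adv}(W)\le L^{\ell_0}(1-\varepsilon)^t\,\Gamma+(L/K)^{\ell_0+1}\le\Gamma/4+\Gamma/4.\qquad◁$$

**The algorithm.** Let $\eta:=K^{-\ell_0}\varepsilon^t/20$, and write $e(W):=(1-\mathrm{adv}(W))/2$. Draw independent copies of the random tree to form a labelled forest $F$.

The number of classifiers that depend on the $W$-value for some $|W|\le L$ is at most $f\cdot|V|^L$, where $f$ is computably bounded in the parameter. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log(f|V|^L))$ trees suffice to ensure, with probability at least $2/3$, that
$$|\mathrm{err}_F(W)-e(W)|\le\eta\qquad\text{whenever }|W|\le L.$$
This includes $W^*$, because $b\le\ell\le L$.

Apply Lemma 7 to $F$, $b$, and $\delta=\eta$, and call the oracle with additive error $\eta$. The number of colours, $\ell$, and $1/\eta$ are all bounded in terms of the original parameter. Let $h$ be the answer, and let $W$ be the set obtained from its parameters. Then
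$$\mathrm{err}_F(W)\le\mathrm{err}_\Lambda(h)+\eta\le\mathrm{err}_F(W^*)+2\eta.$$
It follows that $e(W)\le e(W^*)+4\eta<e(W^*)+\Gamma/4$, that is, $\mathrm{adv}(W)>\Gamma/2$. By Claim 13, one of the at most $L^{\ell_0}$ candidates of $W$ is good. We put all of them on the list. ∎

## 8 Conclusion

At fixed quantifier rank, the difficulty of learning lies in the search for the parameters, and the rank determines how hard this search is. Exact fitting gives a complete problem for every level of the W- and W\*-hierarchies from the third on. An additive error, any computable number of parameters, and sublinear quantifier rank together save at most one level. In particular, $\text{FO-Erm}_q$ has a randomised fpt algorithm for every $q$ if and only if every problem in the W-hierarchy has one.

We have not determined whether the additive error really saves a level. After sampling, the universal quantifier over the examples has only logarithmic range. For $q\ge1$, we do not know how to remove it, and $\text{FO-Erm}_q$ may lie strictly between W\*[$q+1$] and W\*[$q+2$].

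It also remains open whether Theorems 2 and 3 hold without the assumption $Q(\ell)=o(\ell)$. A formula of rank $\ell+q$ can quantify over a whole parameter tuple, so that range needs a construction different from Lemma 7.

## A Appendix

### A.1 Proof of Proposition 6

Extend $G$ by one element $e$ for each example $(\bar v,\lambda)$. Add unary relations marking the vertices, the positive examples, the negative examples, and the atomic type of $\bar v$. For each $i\in[k]$, add binary relations linking $e$ to $v_i$ and to the neighbours of $v_i$.

By replacing atoms and relativising quantifiers to the vertices, we translate every $\varphi(\bar x;\bar y)$ into a formula $\varphi^\circ(e,\bar y)$ of the same rank. If $\varphi$ is prenex, we can keep its quantifier prefix. Let
$$\theta_\varphi(e,\bar y):=(\mathrm{Pos}(e)\to\varphi^\circ)\wedge(\mathrm{Neg}(e)\to\neg\varphi^\circ).$$
A consistent hypothesis exists if and only if the structure satisfies $\exists\bar y\bigvee_\varphi\forall e\,\theta_\varphi$. Here $\bar y$ ranges over vertices, and $\varphi$ ranges over the finite list of formulas of rank at most $q$. This is a $\Sigma^*_{q+2,1}$-sentence.

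Now suppose that $\varphi$ is prenex. Both $\varphi^\circ$ and its negation can be written with $q+1$ alternating blocks of length at most $q$, the first of which is universal. After renaming variables apart, merging corresponding blocks, and padding, all formulas $\forall e\,\theta_\varphi$ have the same prefix. It consists of $q+1$ blocks of length $2q+1$. Add to the structure one marked element for each $\varphi$. One more leading existential variable can then select among the quantifier-free parts. The result is a $\Sigma_{q+2,2q+1}$-sentence. Fact 4 yields both membership claims.

For $\text{FO-Erm}_q$, let $n=|V(G)|\ge2$. Sample $g\lceil\log_2n\rceil$ examples from $\Lambda$, where $g$ is a sufficiently large computable function of the parameter. There are at most $f(k,\ell,|\tau|)\,n^\ell$ hypotheses, for a computable $f$. By Hoeffding's inequality, with probability at least $2/3$, all their errors on the sample are within $\varepsilon/2$ of their errors on $\Lambda$. So it suffices to minimise the error on the sample exactly.

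Build the structure above for the sample, and split the sample into $g$ groups of size $\lceil\log_2n\rceil$. Add the at most $2n$ subsets of each group as elements, together with the membership relation. For a formula $\varphi$ and numbers $m_1,\dots,m_g$, mark the subsets of the $i$th group that have size $m_i$. Consider the following statement: there are vertices $\bar y$ and marked subsets $X_1,\dots,X_g$, one per group, such that every $e$ satisfies $\theta_\varphi$ or belongs to some $X_i$. This is a $\Sigma^*_{q+2,1}$-sentence.

We ask the oracle about all $\varphi$ and all $(\lceil\log_2n\rceil+1)^g$ choices of the $m_i$, which takes fpt time. Among the positive answers, we take one that minimises $\sum_im_i$. We then find the parameters one at a time, using singleton relations and at most $\ell n$ further queries. ∎

### A.2 Proof of Lemma 9

Let $\mathcal D$ be a structure with universe $D$, and let $\exists\bar y\,\psi$ be a sentence in which $\psi$ has rank at most $q+1$. Write $\psi$ as a Boolean combination of atoms and formulas $\exists z_0\,\chi_i(z_0,\bar y)$. Obtain $\psi'$ by replacing each of the latter by $\chi_i(y_i',\bar y)$, with a new variable $y_i'$. The sentence is equivalent to
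$$\exists\bar y\,\exists\bar y'\,\forall z_0\Bigl(\psi'\wedge\bigwedge_i\bigl(\chi_i(z_0,\bar y)\to\chi_i(y_i',\bar y)\bigr)\Bigr).$$
After renaming, it has the form $\exists\bar y\,\forall z_0\,\chi$, where $\chi$ has rank at most $q$ and every quantifier at nesting depth $i$ in $\chi$ binds $z_i$.

An atom may contain several variables from $\bar y$. As in [16], we introduce witnesses for their joint values. For an atom $\alpha$ of $\chi$, let $D_\alpha$ be the set of assignments to the $\bar y$-variables of $\alpha$ that extend to a satisfying assignment of $\alpha$. This set is computable in polynomial time. The blocks are

- a *variable block* $\{j\}\times D$ for each variable $y_j$,
- an *atom block* $\{\alpha\}\times(D_\alpha\cup\{\bot\})$ for each atom $\alpha$, and
- a *tag block* $\{\star\}$.

We regard leaf values as sets of blocks. The forest has two kinds of trees.

**Control paths.** For every $\alpha$ and $\beta\in D_\alpha$, there is a path with $q$ edges. Its leaf carries $\star$ and $(\alpha,\beta)$. It also carries $(j,\beta(y_j))$ for every $y_j$ that occurs in $\alpha$, and the whole variable block of every other $y_j$.

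Call a leaf value containing the tag block *correct* if it satisfies the following equivalence: it contains all variable blocks if and only if it contains an atom block. Suppose that a transversal selects $\bar w$ in the variable blocks. All control paths have correct leaf values exactly if, for every $\alpha$, the transversal selects the restriction $\bar w|_\alpha$ when this lies in $D_\alpha$, and $\bot$ otherwise. We call such a transversal *coherent*. Every $\bar w$ has exactly one coherent transversal.

**Evaluation trees.** The nodes of depth $i$ are the tuples $(a_0,\dots,a_i)\in D^{i+1}$, ordered by extension. A leaf $\bar a$ carries all $(\alpha,\beta)$ with $\beta\in D_\alpha$ and $\mathcal D\models\alpha(\bar a,\beta)$. Under the coherent transversal of $\bar w$, its value consists of the blocks of the atoms that are true at $(\bar a,\bar w)$.

We evaluate $\chi$ on a value $s\in\mathrm{Val}_q$ as follows. Connectives have their usual meaning. A quantifier ranges over the elements of the current value. An atom is true if its block occurs in some leaf value within the current value. An atom in the scope of $i$ quantifiers of $\chi$ mentions only $\bar y$ and $z_0,\dots,z_i$, so all leaves below a node of depth $i$ agree on it. By induction on subformulas, under the coherent transversal of $\bar w$, the formula $\chi$ is true on the value of a root $a_0$ if and only if $\mathcal D\models\chi(a_0,\bar w)$.

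Let $A$ consist of the values without the tag block on which $\chi$ is true, and the values of paths whose leaf value is correct. The solutions are then exactly the coherent transversals of the tuples $\bar w$ with $\mathcal D\models\forall z_0\,\chi(z_0,\bar w)$. The number of blocks and the set $A$ are computable from the sentence alone. Since $q$ is constant, the whole construction takes fpt time. This proves W\*[$q+2$]-hardness.

Finally, a $\Sigma_{q+2,1}$-sentence has, after padding, the form $\exists\bar y\,\forall z_0\,\exists z_1\forall z_2\cdots\chi_0$ with quantifier-free $\chi_0$. We skip the initial rewriting and build the same forest. Let $P$ consist of the leaf values without the tag block that make $\chi_0$ true, and the correct leaf values. The alternating set defined by $P$ agrees with $A$ on every value that a root of the forest can take. This proves W[$q+2$]-hardness for alternating sets. ∎
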